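\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}

\newtheorem{teo}{Theorem}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{defi}[teo]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\sign}{sign}

\title{Prescribing the partition for parametric multifold conic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the seven-set index partition of Ram\'irez and Roshchina can depend on the data of a multifold conic program. We show that every decomposition of the cube $[0,1]^p$ into seven semialgebraic sets records the class of one index in a family of strictly feasible problems whose objective is affine in $p$ parameters. The distinguished cone is $\R^3_+$, the others are Lorentz cones, and their number is bounded in terms of $p$ alone. For $p\ge2$ we find the exact number of Lorentz cones, of unrestricted dimension, that is needed to make the partition change across an arbitrary algebraic hypersurface: it is $p+2$. With $p+1$ Lorentz cones, every hypersurface across which the partition changes has covering gonality bounded in terms of $p$. This obstruction allows the right-hand side to vary as well, and assumes only strong duality on an open set of parameters. We also extend the geometric characterization of the partition from feasibility problems to optimization problems with strong duality.
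\end{abstract}

\section{Introduction}

In linear programming the complementarity partition depends on the data in a very simple way. Suppose that $\min\{c^\top x: Ax\ge b\}$ is finite. By the Goldman--Tucker theorem \cite{GT}, the constraints split into a set $B$ of those that can have a positive slack at optimality and a set $N$ of those that can have a positive multiplier. For fixed $A$, the data $(b,c)$ with a given partition are the pairs $(Ax-s,A^\top y)$, where $s,y\ge0$ have supports $B$ and $N$. They form a convex cone, and along an affine family of data the partition changes only across hyperplanes. This structure underlies the sensitivity analysis in \cite{AM}.

For a product of general cones, a partition into four sets was defined by Bonnans and Ram\'irez \cite{BR}, and one into six sets by Pe\~na and Roshchina \cite{PR}. Ram\'irez and Roshchina \cite{RR} showed that their common refinement has seven sets. For feasibility problems, the results of \cite{PR,RR} relate these sets to the lineality spaces of two convex cones, and \cite{RR} asks for an extension to optimization problems. We give this extension for fixed data. Our main purpose is to find out how much of the structure of the linear case survives when the data move.

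The known results give upper limits on what can happen. For one parameter, the partition changes finitely often in second-order cone programming \cite{MT} and in semidefinite programming \cite{HMTT}. For several parameters and semialgebraic cones, a finite semialgebraic decomposition of the parameter space is obtained in \cite{YLG}. To our knowledge, it was not known which decompositions occur, or how their shape is restricted by the number of blocks.

We prove that all seven classes of an index can be prescribed on arbitrary semialgebraic subsets of $[0,1]^p$, with a number of blocks that depends only on $p$ (Theorem~\ref{thm:universal}). Only the objective varies, and both problems are strictly feasible. Six classes are obtained with Lorentz cones alone, and the seventh uses one block $\R^3_+$.

We then locate the number of blocks at which this freedom begins. With $p+2$ Lorentz cones the partition can change across any algebraic hypersurface (Theorem~\ref{thm:hyper}). For $p\ge2$, with $p+1$ Lorentz cones it cannot change across any hypersurface of large degree whose projective closure is smooth (Theorem~\ref{thm:lower}). Here the dimensions of the cones and the number of variables are unrestricted, so the degree alone is no obstruction. The invariant that remains bounded is the covering gonality.

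Several ideas in the proofs come from elsewhere. Encoding a polynomial in the inverse of a symmetric pencil is a technique of realization theory; see \cite{HMV}. Reducing a system of few quadratic constraints to its multipliers goes back to \cite{Bar,GP}, and layered least squares are due to Vavasis and Ye \cite{VY}. The specialization argument in Lemma~\ref{lem:envelope} is of a kind familiar in birational geometry; see \cite{GK}. We also use a finiteness theorem of Br\"ocker \cite{Bro} and the gonality bound of \cite{BDELU}, both stated where they are needed.

Section~\ref{sec:part} contains the definitions and the geometric characterization. The constructions are in Section~\ref{sec:construct} and the lower bound is in Section~\ref{sec:lower}. Standard facts about semialgebraic sets and Nash (analytic semialgebraic) manifolds can be found in \cite{BCR}. All norms are Euclidean, and results of \cite{RR} are numbered as in its arXiv version.

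\section{Partitions and their walls}\label{sec:part}

Let $J=\{1,\dots,r\}$, and let $K_j$, $j\in J$, be closed pointed convex cones with nonempty interior. Write $K=K_1\times\dots\times K_r$ and denote dual cones by $K_j^+$. We consider the pair
\begin{align}
&\min\ \{c^\top x:\ s^j:=A^jx-b^j\in K_j\ \ \forall j\in J\},\tag{P}\\
&\max\ \{b^\top y:\ A^\top y=c,\ \ y^j\in K_j^+\ \ \forall j\in J\}.\tag{D}
\end{align}
\emph{Strong duality} means that both have optimal solutions and that the values agree. In that case we call $(s,y)$ an \emph{optimal pair} if $s$ is an optimal slack and $y$ is dual optimal. With all quantifiers ranging over optimal pairs, put
\begin{align*}
B&=\{j:\ \exists\, s^j\in\intt K_j\}, & B^0&=\{j:\ \forall\, y^j=0\},\\
N&=\{j:\ \exists\, y^j\in\intt K_j^+\}, & N^0&=\{j:\ \forall\, s^j=0\},\\
R^0&=\{j:\ \exists\, y^j\in\ri(K_j^+\cap (s^j)^\perp)\}.
\end{align*}
The four-partition consists of $B$, $N$, $R=R^0\setminus(B\cup N)$ and $T=J\setminus R^0$. The six-partition consists of $B$, $N$ and
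\[
B'=B^0\setminus(B\cup N^0),\quad N'=N^0\setminus(N\cup B^0),\quad O=B^0\cap N^0,\quad C=J\setminus(B^0\cup N^0).
\]
By \cite[Theorem 2]{RR} we have $R\subseteq C$, so every index lies in exactly one of the seven \emph{classes}
\[
B,\quad N,\quad O,\quad R,\quad B',\quad N',\quad C\setminus R.
\]
The last class is empty when all blocks are Lorentz cones $L_q=\{(s_0,\bar s)\in\R\times\R^q: s_0\ge\|\bar s\|\}$, where $L_0=\R_+$ \cite[Proposition 3]{RR}.

For fixed data, the classes are determined by two faces of $K_j^+$. Let $v$ be the optimal value, and put
\[
g_j(z)=\big((A^j)^\top z,\,-(b^j)^\top z\big),\qquad
G=\sum_{j\in J}g_j(K_j^+)+\R_+(0,1)+\R_+(-c,v).
\]
Write $\Lin G=G\cap(-G)$ and
\[
\Phi_j=\{z\in K_j^+: g_j(z)\in\Lin G\},\qquad
\bar\Phi_j=\{z\in K_j^+: g_j(z)\in\Lin\overline G\}.
\]

\begin{prop}\label{prop:geom}
Under strong duality, $j\in R^0$ if and only if $\Phi_j=\bar\Phi_j$. Moreover,
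\begin{align*}
j\in B&\iff\bar\Phi_j=\{0\}, & j\in B^0&\iff\Phi_j=\{0\},\\
j\in N&\iff\Phi_j=K_j^+, & j\in N^0&\iff\bar\Phi_j=K_j^+.
\end{align*}
\end{prop}

\begin{proof}
Let $(\hat s,\hat y)$ come from the relative interiors of the two optimal sets, and let $z\in K_j^+$. The cone $G^+$ is the closure of the cone generated by the points $(x,1)$ with $x$ optimal, and $\Lin\overline G=(G^+)^\perp$. Hence $z\in\bar\Phi_j$ if and only if $z\perp s^j$ for all optimal $s$. That is, $\bar\Phi_j=K_j^+\cap(\hat s^j)^\perp$.

Next, $-g_j(z)\in G$ if and only if there are $y\in K^+$ and $\kappa\ge0$ with
\[
y^j-z\in K_j^+,\qquad A^\top y=\kappa c,\qquad b^\top y\ge\kappa v.
\]
After adding $(\hat y,1)$ to $(y,\kappa)$ we may assume $\kappa>0$, and the last two conditions then say that $y/\kappa$ is dual optimal. So $\Phi_j$ is the smallest face of $K_j^+$ containing $\hat y^j$. All five assertions follow, because $(\hat s,\hat y)$ is of maximal complementarity \cite[Lemma 7]{BR}.
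\end{proof}

For $b=0$ and $c=0$, the last four assertions are those of \cite[Theorem 1]{PR}, and the first turns the inclusion of \cite[Theorem 6]{RR} into an equality. Example~7 of \cite{RR}, which suggests a strict inclusion, contains a miscalculation. The cone $A^\top K^+$ there equals $\{x_3>0\}\cup\{x_3=0,\ x_1\ge0\}$, which is not closed.

We now let the data move. A \emph{family} with $p$ parameters is a pair (P)--(D) in which $A$ and $K$ are fixed, while $b=b(t)$ and $c=c(t)$ are affine in $t\in\R^p$.

\begin{defi}
An irreducible algebraic hypersurface $\Gamma\subset\CC^p$ is a \emph{wall} of a family if there is an open ball $\Omega\subset\R^p$ on which strong duality holds, and the points of $\Gamma\cap\Omega$ at which the partition is not locally constant form a set of dimension $p-1$.
\end{defi}

\section{Problems with a prescribed partition}\label{sec:construct}

We use three standard facts in this section.

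First, if $z,\alpha,\beta$ are affine in the variables, then $\|z\|^2\le\alpha\beta$ with $\alpha,\beta\ge0$ is a single Lorentz constraint on $(\alpha+\beta,\alpha-\beta,2z)$.

Second, if (P) is strictly feasible and its optimal set is nonempty and bounded, then strong duality holds and (D) is strictly feasible.

Third, suppose in addition that $h(u)$ is the optimal value when the first constraint is replaced by $s^1=u$, and that this value is attained whenever it is finite. Then the optimal $s^1$ are the minimizers of $h$ on $K_1$. The optimal $y^1$ are the vectors $y\in K_1^+$ such that $\inf_u\{h(u)-y^\top u\}=\min_{K_1}h$.

Put $\lambda_i(t)=(1+t_i)/(3p)$ for $i=1,\dots,p$, and $\lambda_0(t)=1-\sum_{i\ge1}\lambda_i(t)$. These affine functions are positive on $[0,1]^p$. The next lemma uses them to produce the sign of any polynomial.

\begin{lema}\label{lem:pencil}
For every real polynomial $f(t)$ there are a vector $a$ and positive definite quadratic forms $Q_0,\dots,Q_p$ in a vector variable $z$ and a scalar variable $w$ such that, for $t\in[0,1]^p$,
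\[
\min_z\Big\{\sum_{i=0}^p\lambda_i(t)Q_i(z,w)-a^\top z\Big\}=\gamma(t)+\theta(t)w+g(t)w^2,
\]
where $g(t)>0$ and $\sign\theta(t)=\sign f(t)$.
\end{lema}

\begin{proof}
The constant $1$ and the coordinates $t_i$ are linear forms in $\lambda=(\lambda_0,\dots,\lambda_p)$. Hence $f(t)=\langle F,\lambda^{\otimes d}\rangle$ for some $d\ge1$ and some tensor $F$. Let $z=(z_0,\dots,z_d)$ with $z_k\in(\R^{p+1})^{\otimes k}$, and let $e_0,\dots,e_p$ be the standard basis of $\R^{p+1}$. Define
\[
S_iz=(0,\,e_i\otimes z_0,\dots,e_i\otimes z_{d-1}),\qquad a=(1,0,\dots,0),\qquad a'=(0,\dots,0,F).
\]
Since $\|S_i\|\le1$, the forms
\[
Q_i(z,w)=2\|z\|^2-z^\top S_iz+w\,a'^\top z+(1+\|F\|^2)w^2
\]
are positive definite. Put $S=\sum_i\lambda_iS_i$ and $H=4I-S-S^\top$. The minimum in the statement is a quadratic polynomial in $w$. Its leading coefficient is positive, and its linear coefficient is $\theta=a'^\top H^{-1}a$.

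Let $a_k$ have $k$-th component $\lambda^{\otimes k}$ and all other components zero, so that $a_0=a$. With $a_{-1}=a_{d+1}=0$ we have
\[
Sa_k=a_{k+1},\qquad S^\top a_k=\|\lambda\|^2a_{k-1}.
\]
The convergent series $H^{-1}=\sum_{k\ge0}4^{-k-1}(S+S^\top)^k$ therefore gives $H^{-1}a=\sum_k\omega_ka_k$ with all $\omega_k>0$. Thus $\theta=\omega_df(t)$.
\end{proof}

\begin{teo}\label{thm:hyper}
For every real polynomial $f$ in $p\ge1$ variables there is a family with $p+2$ Lorentz cones and constant $b$ such that, for all $t\in[0,1]^p$, both problems are strictly feasible and
\[
1\in B\ \text{ if } f(t)<0,\qquad 1\in O\ \text{ if } f(t)=0,\qquad 1\in N\ \text{ if } f(t)>0.
\]
\end{teo}

\begin{proof}
With the data of Lemma~\ref{lem:pencil}, consider
\[
\min\ \sum_{i=0}^p\lambda_i(t)\zeta_i-a^\top z\qquad\text{s.t.}\qquad w\ge0,\qquad Q_i(z,w)\le\zeta_i\quad(i=0,\dots,p).
\]
This problem is strictly feasible and has bounded level sets. For the block $w\ge0$ we have $h(w)=\gamma+\theta w+gw^2$. If $\theta<0$, the optimal $w$ is positive. If $\theta\ge0$, the optimal $w$ is zero and its only multiplier is $\theta$.
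\end{proof}

In this example a hypersurface of class $O$ separates $B$ from $N$, as in parametric quadratic programming. We next show that no such rule holds in general. The class of an index on one stratum says nothing about its class on the adjacent ones.

\begin{teo}\label{thm:universal}
Let $p\ge1$, and let $[0,1]^p$ be the disjoint union of semialgebraic sets $X_\tau$, possibly empty, one for each of the seven classes $\tau$. There is a family with constant $b$ and the following properties.
\begin{itemize}
\item[(i)] Both problems are strictly feasible for every $t\in[0,1]^p$.
\item[(ii)] For $t\in X_\tau$, the index $1$ is in the class $\tau$.
\item[(iii)] The cone $K_1$ is $\R^3_+$ and all other blocks are Lorentz cones. If $X_{C\setminus R}=\emptyset$, one can take $K_1=L_1$ instead.
\item[(iv)] The number of blocks is bounded by a function of $p$ alone. If the class is determined by the signs of $m\ge1$ polynomials, then $p+5+4(m+1)3^{m+1}$ blocks suffice.
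\end{itemize}
\end{teo}

\begin{proof}
Let $f_1,\dots,f_m$ be polynomials whose signs determine the class. We first construct a convex function of one variable with prescribed behaviour at zero, and then combine three such functions.

\emph{Step 1: three states.} Let $h$ be convex and nondecreasing on an interval $[0,\eta)$. Say that its \emph{state} is $B$ if $h$ is constant near $0$, is $N$ if $h'(0+)>0$, and is $O$ otherwise. Order the states by $B<O<N$. The state of a sum is the largest state of a summand.

Given such functions $h_1,\dots,h_k$, continuous on $[0,1]$, define for $u\le1/2$
\begin{equation}\label{eq:conv}
h(u)=\min\Big\{\sum_lh_l(v_l):\ v\in[0,1]^k,\ \sum_lv_l\ge u\Big\}.
\end{equation}
This function is convex and nondecreasing, and it is constant for $u\le0$. If we normalize by $h_l(0)=0$, then
\[
\min_lh_l(u/k)\le h(u)\le\min_lh_l(u)\qquad(0\le u\le1/2).
\]
Hence the state of $h$ is the smallest state of the $h_l$.

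\emph{Step 2: testing one sign.} Let $\psi(w)=\theta w+gw^2$ with $g>0$, and write $w_+=\max(w,0)$. The functions
\[
h_=(v)=\min_w\{\max(v,w^2)+\psi(w)\},\qquad
h_<(v)=\min_w\Big\{\frac{w_+^2}{2-v}+\psi(w)\Big\}
\]
are convex and nondecreasing on $[0,1]$.

If $\theta=0$, then $h_=(v)=v$. If $\theta\ne0$, the minimizer $w^*$ for $v=0$ is nonzero, and $h_=(v)=h_=(0)$ for $v\le(w^*)^2$. So $h_=$ has state $N$ when $\theta=0$ and state $B$ otherwise.

If $\theta\ge0$, then $h_<$ is constant. If $\theta<0$, then
\[
h_<(v)=-\frac{\theta^2}{4\,(g+1/(2-v))},
\]
which has positive derivative at $0$. So $h_<$ has state $N$ when $\theta<0$ and state $B$ otherwise.

Take $\theta$ and $g$ from Lemma~\ref{lem:pencil}, applied to $f_l$ or to $-f_l$. For each $l$ and each $\sigma_l\in\{-,0,+\}$ we obtain a \emph{test function}, whose state is $N$ if $\sign f_l(t)=\sigma_l$ and $B$ otherwise.

\emph{Step 3: prescribing the state.} Let $\pi:\{-,0,+\}^m\to\{B,O,N\}$ be any map. For each $\sigma$ with $\pi(\sigma)\ne B$, apply \eqref{eq:conv} to the $m$ test functions for $\sigma_1,\dots,\sigma_m$. If $\pi(\sigma)=O$, include the function $v^2$ as well. The result has state $\pi(\sigma)$ when $\sign f(t)=\sigma$, and state $B$ otherwise. The sum of these functions over $\sigma$ has state $\pi(\sign f(t))$ for every $t\in[0,1]^p$.

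\emph{Step 4: the conic problem.} Take three such sums $h^1,h^2,h^3$, and consider
\begin{equation}\label{eq:three}
\min\ \{h^1(u_1)+h^2(u_2)+h^3(u_3):\ u\in\R^3_+,\ u_1,u_2,u_3\le1/2\}.
\end{equation}
Give each occurrence of a function its own variables, and write out the minimizations as follows. Replace each of the terms $\max(v,w^2)$, $w_+^2/(2-v)$ and $v^2$ by a new variable $e$, subject respectively to
\[
e\ge v,\ \ e\ge w^2;\qquad w'\ge w,\ \ (w')^2\le e(2-v);\qquad e\ge v^2.
\]
Replace each $\psi(w)$ by $\sum_i\lambda_i(t)Q_i(z,w)-a^\top z$. This changes the value by a constant depending on $t$. Finally, for each $i$, bound the sum of \emph{all} the forms $Q_i$ by one variable $\zeta_i$, and use $\lambda_i(t)\zeta_i$ in the objective.

We obtain a family with constant $b$ and first block $u\in\R^3_+$. It is strictly feasible: take $u_k=1/4$, every $v=1/2$, and then $w'$, $e$ and $\zeta_i$ large in turn. Its level sets are bounded, so (i) holds.

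There are $p+1$ blocks for the $\zeta_i$ and four blocks for $u$. Each of the at most $3^{m+1}$ uses of \eqref{eq:conv} needs at most $4m+4$ blocks. This gives the explicit count in (iv).

\emph{Step 5: the class of the first block.} Each $h^k$ is constant for $u_k\le0$. The optimal $u$ in \eqref{eq:three} therefore form a box $\prod_k[0,\alpha_k]$, and the optimal multipliers form the box $\prod_k[0,\beta_k]$ with $\beta_k=(h^k)'(0+)$. Here $\alpha_k>0$ exactly in state $B$, and $\beta_k>0$ exactly in state $N$. By the definitions, the class of the first block depends only on the set of states that occur:
\[
\begin{array}{c|ccccccc}
\text{states}&\{B\}&\{N\}&\{O\}&\{B,N\}&\{B,O\}&\{N,O\}&\{B,N,O\}\\\hline
\text{class}&B&N&O&R&B'&N'&C\setminus R
\end{array}
\]
Choosing the three maps $\pi$ accordingly proves (ii). Two functions suffice for the first six classes, and $\R^2_+$ is a rotation of $L_1$. This proves (iii).

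\emph{Step 6: bounding $m$.} Br\"ocker's theorem \cite{Bro} (see also \cite{ABR}) gives a number $\kappa(p)$ such that every open semialgebraic subset of $\R^p$ is a union of at most $\kappa(p)$ sets, each defined by at most $\kappa(p)$ strict polynomial inequalities.

For a nonempty semialgebraic set $X$, put $X'=\overline{\overline X\setminus X}$. Then $X\setminus X'=\overline X\setminus X'$ is a difference of two closed sets, and $\dim(X\cap X')<\dim X$. By induction, $X$ is a Boolean combination of at most $2(p+1)$ open semialgebraic sets. So we may take $m\le14(p+1)\kappa(p)^2$.
\end{proof}

One can prescribe the entire partition in the same way. Add an independent problem with a block of class $C\setminus R$, and merge all blocks except the first. The result has two blocks, and the second is always in $C\setminus R$.

In particular, the six-partition can remain constant while an index passes from $T$ to $R$ on an arbitrary semialgebraic set. Likewise, the four-partition can remain constant while an index follows an arbitrary semialgebraic pattern in $B'$, $N'$, $O$ and $C$.

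\section{Problems with few cones}\label{sec:lower}

The \emph{gonality} of an irreducible complex curve is the least degree of a nonconstant rational function on it. The \emph{covering gonality} of an irreducible complex variety is the least $\Delta$ such that a general point lies on a curve of gonality at most $\Delta$. We use the following result.

\begin{teo}[{\cite[Theorem A]{BDELU}}]\label{thm:gon}
A smooth hypersurface of dimension $n\ge1$ and degree $d\ge n+2$ in complex projective space has covering gonality at least $d-n$.
\end{teo}

Our lower bound is the following.

\begin{teo}\label{thm:lower}
For every $p\ge2$ there is a constant $\Delta(p)$ with the following property. If a family with $p$ parameters has at most $p+1$ blocks, all of them Lorentz cones, then each of its walls has covering gonality at most $\Delta(p)$. In particular, a wall with smooth projective closure has degree less than $\Delta(p)+p$.
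\end{teo}

The proof has two parts. We first show that, once $r-2$ ratios of multipliers are fixed, the relevant optimal pairs can be sought in a space of bounded dimension. A wall is then an envelope of an $(r-2)$-parameter family of sets of bounded complexity. We show in the second part that such an envelope has bounded covering gonality when $r-2\le p-1$.

Consider a family with $r\ge2$ Lorentz blocks for which strong duality holds on an open ball $\Omega$. Let $\Lambda$ be the range of $A$. Since $c(t)$ lies in the range of $A^\top$ for $t\in\Omega$, we can write $c(t)=A^\top d(t)$ with $d$ affine. The optimal pairs are the solutions of the symmetric system
\begin{equation}\label{eq:kkt}
s\in\Lambda-b(t),\qquad y\in\Lambda^\perp+d(t),\qquad s,y\in K,\qquad s^\top y=0.
\end{equation}
If $s^j\ne0$, complementarity forces $y^j$ to be a multiple of $(s^j_0,-\bar s^j)$. Call an optimal pair \emph{mixed} if $s\ne0$, $y\ne0$, and at least one block of $s$ or of $y$ is zero.

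\begin{lema}\label{lem:reduce}
There are finitely many matrices $W(\mu)$, each with $2r+4p+4$ columns and with entries polynomial in $\mu\in\R^{r-2}$, that have the following property. For every $t$ and every mixed optimal pair $(s,y)$, there is an optimal pair $(\tilde s,\tilde y)$ for the same $t$, lying in the range of some $W(\mu)$, such that
\[
\tilde s^j_0=s^j_0,\qquad \tilde y^j_0=y^j_0,\qquad \|\tilde s^j\|\le\|s^j\|,\qquad\|\tilde y^j\|\le\|y^j\|\qquad\forall j\in J.
\]
\end{lema}

\begin{proof}
Let $J_R$ be the set of indices with $s^j\ne0$ and $y^j\ne0$. Let $J_P$ be the set where only $s^j$ is nonzero, and $J_D$ the set where only $y^j$ is nonzero. Since the pair is mixed, none of these three sets equals $J$. Hence
\begin{equation}\label{eq:count}
(|J_R|-1)_++(|J_P|-1)_++(|J_D|-1)_+\le r-2.
\end{equation}
For $j\in J_R$ write $y^j=\rho_j(s^j_0,-\bar s^j)$ with $\rho_j>0$. Define the subspaces
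\begin{align*}
U&=\{w\in\Lambda+\operatorname{span}b(\R^p):\ w^j=0\ \ \forall j\notin J_R\cup J_P\},\\
V&=\{w\in U\cap\Lambda:\ w^j_0=0\ \ \forall j\in J,\ \ w\perp d(\R^p)\}.
\end{align*}
Then $s\in U$, and $V$ has a complement $U_0$ in $U$ of dimension at most $r+2p+2$. For $w\in V$ we have
\[
0=w^\top d(t)=w^\top y=-\sum_{j\in J_R}\rho_j\,(w^j)^\top s^j.
\]
So $s$ minimizes $\sum_{j\in J_R}\rho_j\|z^j\|^2$ over $z\in s+V$. The minimizers form the affine space $\mathcal A$ of those points of $s+V$ that agree with $s$ on $J_R$.

Among the points $z\in\mathcal A$ with $\|z^j\|\le\|s^j\|$ for all $j$, let $\tilde s$ have the least norm. Suppose that $J_P\ne\emptyset$. The point $\tilde s$ is Pareto minimal in $\mathcal A$ for the convex functions $\|z^j\|^2$, $j\in J_P$. By separation, it minimizes a nonzero nonnegative combination of them over $\mathcal A$. Call the support of this combination a \emph{layer}. The minimizers are the points of $\mathcal A$ that agree with $\tilde s$ on the layer. Among them $\tilde s$ is Pareto minimal for the remaining indices, and we repeat the argument until $J_P$ is exhausted.

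Thus $\tilde s$ is obtained from $s+V$ by minimizing successive weighted sums of squares. The first layer is $J_R$, if that set is nonempty, and the other layers partition $J_P$.

For fixed layers, this procedure defines a linear map $\Pi$ on $U$ that vanishes on $V$ and depends rationally on the weights. To see this, let $V_k$ consist of the vectors of $V$ that vanish on the first $k$ layers, and take a basis of $V$ adapted to $V=V_0\supseteq V_1\supseteq\cdots$. In this basis the successive normal equations form a block triangular system. Its entries are linear in the weights, and its diagonal blocks are positive definite when the weights are positive. Consequently $\tilde s=\Pi s\in\Pi U_0$.

By the symmetry of \eqref{eq:kkt}, we likewise obtain $\tilde y\in\Pi'U_0'$. Its first layer is $J_R$, with the weights $1/\rho_j$, and its other layers partition $J_D$.

The pair $(\tilde s,\tilde y)$ satisfies the linear conditions of \eqref{eq:kkt}. It has the stated first coordinates and norm bounds, so $\tilde s,\tilde y\in K$. It agrees with $(s,y)$ on $J_R$ and has the same zero blocks, so it is complementary.

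Multiplying all the weights in one layer by a positive constant changes nothing. We may therefore set one weight in each layer equal to $1$. The weights on $J_R$ are shared by $\Pi$ and $\Pi'$, so by \eqref{eq:count} at most $r-2$ free weights $\mu$ remain.

Form a matrix whose columns span $\Pi U_0\times\Pi'U_0'$, add zero columns if necessary, and clear denominators. These denominators do not vanish at positive weights. There are finitely many choices of index sets and layers, so finitely many matrices arise.
\end{proof}

For the second part we need a definition. Call an irreducible hypersurface $\Gamma\subset\CC^q$ \emph{$(k,\Delta)$-swept} if there are
\begin{itemize}
\item a finitely generated field $\FF\supseteq\CC$ that either has transcendence degree less than $k$ or equals $\CC(\mu_1,\dots,\mu_k)$, and
\item an irreducible $\FF$-subvariety $Z\subseteq\Gamma_\FF$ of degree at most $\Delta$ that dominates $\Gamma$.
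\end{itemize}
In other words, $\Gamma$ is swept out by subvarieties of degree at most $\Delta$, and the base of this family either has dimension less than $k$ or is $\CC^k$.

\begin{lema}\label{lem:envelope}
For every semialgebraic set $\X\subseteq\R^\nu\times\R^q$ and every $k$ there is a constant $\Delta$ with the following property. Let $\varphi:\R^k\to\R^\nu$ be a polynomial map of any degree, and let
\[
Y=\{t\in\R^q:\ (\varphi(\mu),t)\in\X\ \text{ for some }\mu\in\R^k\}.
\]
Then every irreducible hypersurface $\Gamma\subset\CC^q$ with $\dim(\Gamma\cap\partial Y)=q-1$ is $(k,\Delta)$-swept.
\end{lema}

\begin{proof}
\emph{Step 1: boundary points that belong to $Y$.} Assume first that $\dim(\Gamma\cap Y\cap\partial Y)=q-1$.

Fix a cylindrical decomposition of $\R^\nu\times\R^q$ into Nash cells that is adapted to $\X$. Each cell $\mathcal Z\subseteq\X$ projects submersively onto a cell of $\R^\nu$. Let $\mathcal W$ be the set of triples $(a,\Xi,t)$, with $\Xi\in\R^{\nu\times k}$, such that $(a,t)$ lies in a cell $\mathcal Z\subseteq\X$ and
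\[
\{t':\ (\Xi\mu',t')\text{ is tangent to $\mathcal Z$ at $(a,t)$ for some }\mu'\in\R^k\}\ne\R^q.
\]
This set is semialgebraic and does not depend on $\varphi$.

Fix also a cylindrical Nash decomposition adapted to $\mathcal W$, with the coordinates $(a,\Xi)$ first. In each of its cells, a coordinate $t_i$ either ranges over an open interval or is a root of a polynomial in $(a,\Xi,t_1,\dots,t_i)$. As usual, this polynomial can be chosen so that it is not identically zero in $t_i$ at any point of the cell. Let $\Delta_0$ bound the degrees of these finitely many polynomials. We show that $\Delta=\Delta_0^q$ works in the present case.

Given $\varphi$, partition $\R^k$ into finitely many Nash manifolds $M$, each mapped by $\varphi$ into one cell of $\R^\nu$. For $\mu\in M$, let $\Xi(\mu)$ be the derivative of $\varphi$ composed with the orthogonal projection onto the tangent space of $M$. Put $\omega(\mu)=(\varphi(\mu),\Xi(\mu))$.

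The sets $\{(\mu,t):\mu\in M,\ (\varphi(\mu),t)\in\mathcal Z\}$ are Nash manifolds, and their projections to $\R^q$ cover $Y$. A point $(\mu,t)$ is critical for such a projection exactly when $(\omega(\mu),t)\in\mathcal W$. Every point of $Y\cap\partial Y$ is a critical value, since a submersion is open. By Sard's theorem the critical values form a set of dimension at most $q-1$.

Subdivide each $M$ into connected Nash manifolds $M'$, each mapped by $\omega$ into one cell, without changing $\omega$. The critical set becomes a finite union of connected Nash manifolds
\[
\Sigma=\{(\mu,t):\ \mu\in M',\ (\omega(\mu),t)\text{ lies in a given cell of }\mathcal W\}.
\]
The projection of each $\Sigma$ has an irreducible Zariski closure of dimension at most $q-1$. For one of them this closure is $\Gamma$.

We work in the fraction field of the ring of complex-valued Nash functions on this $\Sigma$. Let $\FF$ be the subfield generated over $\CC$ by $\mu$ and $\omega(\mu)$. Its transcendence degree is $\dim M'$. If $\dim M'=k$, then $M$ is open and $\omega$ is polynomial, so $\FF=\CC(\mu_1,\dots,\mu_k)$. Let $Z$ be the $\FF$-variety with generic point $(t_1,\dots,t_q)$. It lies in $\Gamma_\FF$ and dominates $\Gamma$.

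Suppose that $e$ of the coordinates $t_i$ range over intervals. Together with coordinates on $M'$ they form local coordinates on $\Sigma$, so they are algebraically independent over $\FF$. Each remaining $t_i$ satisfies an equation over $\FF$ of degree at most $\Delta_0$, which stays nontrivial in $t_i$ when the preceding coordinates are substituted.

Hence $\dim Z=e$. Every irreducible variety that contains $Z$ and satisfies these $q-e$ equations also has dimension at most $e$, because the equations stay nontrivial at its generic point. So $Z$ is a component of their zero set, and B\'ezout's inequality gives $\deg Z\le\Delta_0^q$.

\emph{Step 2: the general case.} By appending $\mu$ to $\varphi(\mu)$ and replacing $\X$ accordingly, we may assume that $\varphi$ is proper. Write $\X$ as a finite union of locally closed semialgebraic sets $\X_i$. For $\delta>0$ put
\[
\X(\delta)=\bigcup_i\big\{z\in\X_i:\ \|z\|\le1/\delta,\ \operatorname{dist}(z,\overline{\X_i}\setminus\X_i)\ge\delta\big\}.
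\]
These sets are compact and increase to $\X$ as $\delta\downarrow0$. The corresponding sets $Y(\delta)$ are compact and increase to $Y$. Put $\hat Y=\{(t,\delta):\delta>0,\ t\in Y(\delta)\}$. Step~1 applies to $\hat Y\subseteq\R^{q+1}$, with a constant $\Delta$ that depends only on $\X$ and $k$.

Any ball centred at a point of $\partial Y$ contains a point of $Y$ and a point outside $Y$. For all small $\delta$, the segment between them contains a point of $Y(\delta)\cap\partial Y(\delta)$. Thus $\partial Y\times\{0\}$ lies in the closure of $\hat Y\cap\partial\hat Y$, which is a subset of $\{\delta>0\}$ of dimension at most $q$.

It follows that some Nash cell of $\hat Y\cap\partial\hat Y$ has a $(q-1)$-dimensional subset of $\Gamma\times\{0\}$ in its frontier. This cell has dimension $q$. Its Zariski closure is an irreducible hypersurface $\hat\Gamma\subset\CC^{q+1}$, and $\Gamma\times\{0\}$ is a component of $\hat\Gamma\cap\{\delta=0\}$. By Step~1, $\hat\Gamma$ is $(k,\Delta)$-swept, say by $Z$ over $\FF$.

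Choose a divisorial valuation of the function field of $Z$ over $\CC$ whose centre on $\hat\Gamma$ is $\Gamma\times\{0\}$. Such a valuation is obtained by normalizing $\hat\Gamma$ and extending the valuation of a divisor above $\Gamma\times\{0\}$. Let $\FF_0$ be the residue field of its restriction to $\FF$. If this restriction is trivial, then $\FF_0=\FF$. Otherwise it is discrete, and $\FF_0$ is finitely generated and has smaller transcendence degree than $\FF$.

The projective closure of $Z$ over the valuation ring of $\FF$ is flat. Its special fibre $Z_0$ is therefore equidimensional of degree at most $\Delta$. (For a trivial restriction, $Z_0$ is the projective closure of $Z$.) The fibre $Z_0$ lies in the projective closure of $\hat\Gamma$ over $\FF_0$. It contains the centre of the valuation, which lies over the generic point of $\Gamma\times\{0\}$.

Let $Z'$ be the affine part of a component of $Z_0\cap\{\delta=0\}$ through this centre. By B\'ezout's inequality, $\deg Z'\le\Delta$. The image of $Z'$ in $\hat\Gamma\cap\{\delta=0\}$ is irreducible and contains the generic point of the component $\Gamma\times\{0\}$. Hence $Z'$ lies in $\Gamma_{\FF_0}\times\{0\}$ and dominates $\Gamma$. So $\Gamma$ is $(k,\Delta)$-swept.
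\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By adding blocks of the form $1\in\R_+$ we may assume that $r=p+1$. Let $\Gamma$ be a wall, with a ball $\Omega$ as in the definition. Hyperplanes have covering gonality $1$, so we assume that $\Gamma$ is not a hyperplane.

\emph{Step 1: excluding zero solutions.} Suppose that $c(t)=0$ for all $t$. Then every feasible $s$ is optimal. Given $t,t'\in\Omega$, the point $t$ is a proper convex combination of $t'$ and another point of $\Omega$. Taking the same combination of feasible slacks shows that $B$ and $N^0$ are constant on $\Omega$.

For $y\in\Lambda^\perp\cap K$, the affine function $b(t)^\top y$ is nonpositive on $\Omega$. So it vanishes either everywhere or nowhere on $\Omega$, and the dual optimal set is constant. Hence the partition is constant, contrary to the existence of a wall.

By symmetry, we cannot have $b(t)\in\Lambda$ for all $t$ either. After removing at most two hyperplanes from $\Omega$, we get an open set $\Omega'$ on which every optimal pair has $s\ne0$ and $y\ne0$.

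\emph{Step 2: describing the partition.} Fix $j$. For $n=1,\dots,4$, let $Y_n$ be the set of those $t$ for which some optimal pair in the range of one of the matrices $W(\mu)$ satisfies condition $n$ below.
\begin{enumerate}
\item $s^j\in\intt K_j$.
\item $s^i=0$ for some $i$.
\item $s^i=0$ for some $i$, and $y^j\ne0$.
\item There is no $\alpha\in\R^r$ with $\alpha_j\ne0$ such that $s$ and $\big(\alpha_i(s^i_0,-\bar s^i)\big)_{i\in J}$ form an optimal pair.
\end{enumerate}
Let $t\in\Omega'$. An optimal pair that satisfies one of the first three conditions is mixed, and the replacement in Lemma~\ref{lem:reduce} preserves the condition. So for these conditions the restriction to the ranges of the $W(\mu)$ is immaterial. In particular, $j\in B$ if and only if $t\in Y_1$.

Any optimal $s$ and any optimal $y$ form an optimal pair. Therefore, if $t\in Y_2$, then $j\in B^0$ if and only if $t\notin Y_3$.

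If $t\notin Y_2$, every optimal $s$ has only nonzero blocks, and every dual solution has the form in condition~4. That condition then holds if and only if $j\in B^0$. Moreover, if $j\in B^0$, all optimal pairs are mixed, and Lemma~\ref{lem:reduce} supplies one in the range of some $W(\mu)$. We conclude that on $\Omega'$
\[
j\in B^0\iff t\in(Y_2\setminus Y_3)\cup(Y_4\setminus Y_2).
\]
The sets $N$ and $N^0$ have symmetric descriptions, and for Lorentz cones these four sets determine the partition.

\emph{Step 3: applying Lemma~\ref{lem:envelope}.} Fix one matrix $W$ and write $(s,y)=W(\mu)\xi$ with $\xi\in\R^{2r+4p+4}$. Express each linear condition in \eqref{eq:kkt} by the vanishing of a squared distance, and each cone condition by one linear and one quadratic inequality.

Optimality and conditions 1--4 then become first-order formulas in $(t,\xi,\alpha)$ whose shape depends only on $p$ and $j$. They involve a bounded number of polynomials of degree at most four. The coefficients of these polynomials form a vector $\varphi(\mu)$ that is polynomial in $\mu\in\R^{p-1}$.

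Regard the coefficients as free variables, and eliminate $\xi$ and $\alpha$ by the Tarski--Seidenberg theorem. Each $Y_n$ becomes a finite union of sets $Y$ as in Lemma~\ref{lem:envelope}, with $q=p$ and $k=p-1$. The sets $\X$ come from a finite list that depends only on $p$.

On $\Omega'$ the partition is locally constant away from the boundaries of these finitely many sets $Y$. Hence $\dim(\Gamma\cap\partial Y)=p-1$ for one of them. So $\Gamma$ is $(p-1,\Delta)$-swept, with $\Delta=\Delta(p)$.

\emph{Step 4: the gonality.} Let $Z$ and $\FF$ be as in the definition of a swept hypersurface.

If $\dim Z\ge1$, a general point of $\Gamma$ lies on a subvariety of $\Gamma$ of positive dimension and degree at most $\Delta$. Cutting with a linear subspace gives a curve of degree at most $\Delta$ through that point. Its gonality is at most $\Delta$.

If $\dim Z=0$, then $\FF$ has transcendence degree at least $\dim\Gamma=p-1$, so $\FF=\CC(\mu_1,\dots,\mu_{p-1})$. The function field of $Z$ has degree at most $\Delta$ over $\FF$ and is a finite extension of $\CC(\Gamma)$. So some complex variety has dominant, generically finite rational maps to $\Gamma$ and to $\CC^{p-1}$, the second of degree at most $\Delta$. The preimages of general lines cover this variety by curves of gonality at most $\Delta$. Their images cover $\Gamma$, and gonality does not increase under a nonconstant map of curves.

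In both cases $\Gamma$ has covering gonality at most $\Delta$. The last assertion follows from Theorem~\ref{thm:gon} with $n=p-1$.
\end{proof}

\begin{cor}\label{cor:exact}
Let $p\ge2$. The least $r$ such that every irreducible hypersurface meeting $(0,1)^p$ in dimension $p-1$ is a wall of a family with $r$ Lorentz blocks is $r=p+2$.
\end{cor}

\begin{proof}
Such a hypersurface is defined by a real polynomial, so Theorem~\ref{thm:hyper} makes it a wall with $p+2$ blocks. The hypersurface $t_1^d+\dots+t_p^d=1$ meets $(0,1)^p$ in dimension $p-1$ and has a smooth projective closure. For $d\ge\Delta(p)+p$, Theorem~\ref{thm:lower} shows that it is not a wall with fewer blocks.
\end{proof}

\section{Conclusions}

For fixed data with strong duality, all seven classes have a description by lineality spaces (Proposition~\ref{prop:geom}). This description cannot be turned into any law, beyond semialgebraicity, for the way the class of an index depends on the objective. That is so even for strictly feasible problems with a bounded number of Lorentz cones and one orthant block (Theorem~\ref{thm:universal}). For second-order cone programs with $p\ge2$ parameters, arbitrary walls first appear with exactly $p+2$ blocks (Corollary~\ref{cor:exact}).

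Two quantitative questions remain. Our constant $\Delta(p)$ comes from cylindrical decompositions, and we have not determined the largest covering gonality of a wall with $p+1$ cones.

Also, the exact value $p+2$ concerns a single hypersurface. For arbitrary semialgebraic patterns of classes, our upper bound on the number of blocks depends on Br\"ocker's constant. It would be interesting to know whether a number of blocks linear in $p$ is always enough.

\end{document}
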